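# The value of a demand forecast for a one-way shuttle service

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users reach a terminal continuously and are taken away by $S$ shuttles, each of which comes back after a fixed time. Daudet and Meunier showed how to minimize the maximum waiting time when all arrivals are known beforehand. How much longer must the users wait when they are not? We determine the best competitive ratio, up to an absolute constant factor, for every fleet size, capacity and loading rate. It is $\Theta(\ln S+\min(\sqrt S,\kappa))$, where $\kappa$ is the return time divided by the time needed to fill a shuttle. At both ends of this range we find it up to an additive constant: it is $\ln S-\ln\ln S+O(1)$ for bounded $\kappa$, and $\sqrt{S/2}+O(1)$ for instantaneous loading. Knowing a single number, the optimal waiting time, brings the ratio down to at most $4$, and to exactly $2$ for instantaneous loading.

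## 1. Introduction

Daudet and Meunier [6] introduced a model of a shuttle terminal, motivated by the transportation of trucks under the Channel. The fleet is fixed, loading takes a time proportional to the load, and the demand of the whole day is part of the input. This last assumption is a strong one, since a demand curve has to be estimated from earlier days. The present paper asks what is lost without the curve, and how much of it a dispatcher really needs.

With instantaneous loading, the shuttles are parallel batching machines and the users are jobs of equal length. Exact offline algorithms are known for the discrete version of this case [5, 11]. Online, the best competitive ratio for the maximum flow time with bounded batches is $(1+\sqrt5)/2$, as shown by Jiao, Li, and Yuan [10]. See [12] for unbounded batches, [8] for flow shops, and [4] for recent work on batching with lookahead. Flow time, however, includes the duration of the trip, which can be $S$ times the optimal waiting time. These results therefore allow waits of order $S$ times the optimum. In online aggregation, see [13] for instance, waiting is measured directly, but vehicles are paid for and never run out.

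We consider the maximum waiting time with a fixed fleet of returning shuttles, under three levels of information. The dispatcher may be told the optimal value, may be told one of $k$ words such as "quiet" or "busy", or may be told nothing. To our knowledge, none of these situations has been studied for the model of [6]. The gap between the first and the last is unusual. In load balancing, a doubling argument removes the need to know the optimal value at the cost of a constant factor [1]. Here it costs a factor between $\ln S$ and $\sqrt S$, because a shuttle sent away on a wrong guess is lost for a whole trip.

Several ingredients are borrowed. Leaving when the vehicle is full or a timeout expires is a classical consolidation policy [9]. Knowledge of the optimal value and finite advice are standard information models [2, 3]. Our restarts use doubling as in [1], and our logarithmic bounds use the idea behind one-way trading [7]: a limited resource has to be spread over all the scales at which the input may stop. The main new step is to compare a timeout rule with an optimal schedule over arbitrarily many rotations of the fleet, and to show that delays do not accumulate.

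## 2. Model

### 2.1. The problem

There are $S\ge2$ shuttles of capacity $C>0$, all in the terminal at time $0$. Users arrive during $[0,T]$ and are served in their order of arrival. A batch can start boarding only when its last user has arrived. Boarding $x$ users takes time $\nu x$, with $\nu\ge0$. A shuttle is back $\pi>0$ time units after it leaves. We set
$$\kappa=\frac{\pi}{\nu C}\in(0,+\infty].$$
Unless stated otherwise, we assume $T\ge\pi$: the period is at least as long as one trip.

### 2.2. The demand

A *demand* is a strictly increasing, right-continuous function $D\colon[0,T]\to\mathbb R_+$ with $D(T)>0$. The quantity $D(t)$ is the number of users who arrive in $[0,t]$. Jumps are allowed, also at time $0$, and are called *bursts*. Strict monotonicity is also required by the approximation scheme of [6] for returning shuttles. We need no lower bound on the arrival rate.

The arrival time of user $y\in[0,D(T)]$ is $\tau(y)=\min\{t: D(t)\ge y\}$. The function $\tau$ is continuous and nondecreasing, with $\tau(0)=0$ and $\tau(D(t))=t$ for $t\in[0,T]$. We put $D(t)=D(T)$ for $t>T$ and $\tau(y)=+\infty$ for $y>D(T)$, so that $\tau(y)\le t$ is always equivalent to $y\le D(t)$. We also write
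$$\varphi(y)=\tau(y)+\nu y .$$

### 2.3. Mathematical model

A *schedule* is a finite sequence of trips $(d_j,y_j)$, $j=1,\dots,N$. Trip $j$ leaves at time $d_j$ with the users of $(y_{j-1},y_j]$, where $y_0=0$. Its load is $x_j=y_j-y_{j-1}$. Trips $j$ and $j+S$ use the same shuttle. The constraints, for all indices for which they make sense, are
$$
\begin{array}{ll}
0\le x_j\le C, & \text{(i)}\\
d_{j-1}\le d_j, & \text{(ii)}\\
y_N=D(T), & \text{(iii)}\\
\tau(y_j)+\nu x_j\le d_j, & \text{(iv)}\\
d_j+\pi+\nu x_{j+S}\le d_{j+S}. & \text{(v)}
\end{array}
$$
The *wait* of a nonempty trip is $d_j-\tau(y_{j-1})$, and the *value* of a schedule is its largest wait. Minimizing the value is the problem $\mathrm P^{\max}_{\text{return}}$ of [6]. The minimum is denoted by $OPT$ or $OPT(D)$. It is attained, by compactness, since a bound on the value bounds the number of trips up to the last nonempty one.

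Two observations are used throughout. First, by (v), a half-open interval of length $\pi$ contains at most $S$ departures. Second, in a schedule of value at most $h$, the *loading interval* of a nonempty trip satisfies
$$[d_j-\nu x_j,\ d_j]\subseteq[\tau(y_j),\ \tau(y_{j-1})+h],\qquad\text{and hence}\qquad \varphi(y_j)-\varphi(y_{j-1})\le h. \tag{1}$$

When $\nu=0$, we describe a schedule by its departure times only, each shuttle taking as many waiting users as it can. Constraint (v) then just says that no half-open interval of length $\pi$ contains more than $S$ departures.

**Claim 1.** *Consider a schedule of value at most $h$.*

*(a) For every $t\in[0,T)$, there is a departure in $(t,t+h]$.*

*(b) We have $h\ge\pi/S$.*

*(c) If $0<\delta\le\pi$, a closed subinterval of $[0,T+h]$ of length $\pi-\delta$ contains at most $S-\delta/h+2$ departures.*

*(d) If $h<\pi/2$, $y\le y'$, and $\tau(y')-\tau(y)\le\pi/2$, then $\varphi(y')-\varphi(y)\le Sh$.*

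*Proof.* For (a), take the trip with $y_{j-1}\le D(t)<y_j$.

If there are at most $S$ nonempty trips, (1) gives $\pi\le T\le Sh$. Otherwise, (1) shows that the first $S+1$ of them leave within an interval of length $Sh$. This proves (b).

For (c), extend the interval to a half-open subinterval of $[0,T+h]$ of length $\pi$. This adds two open intervals of total length $\delta$. By (a), they contain at least $\delta/h-2$ departures in total.

For (d), the trips carrying users of $(y,y']$ leave in $[\tau(y),\tau(y')+h]$. There are thus at most $S$ of them, and (1) applies to each. ∎

**Claim 2.** *Suppose $\nu>0$. Let $0=y_0<\dots<y_N\le D(T)$ and $\Lambda_1\le\dots\le\Lambda_N\le\min(\pi,\nu C)$ satisfy*
$$\varphi(y_j)-\varphi(y_{j-1})\le\Lambda_j\quad(1\le j\le N),\qquad \tau(y_{j+S})-\tau(y_j)\ge2\pi\quad(1\le j\le N-S).$$
*Then the departure times $d_j=\tau(y_{j-1})+\Lambda_j$ satisfy (i), (ii), (iv), and (v). In particular, if $\Lambda=(2\pi+\nu D(T))/S$ is at most $\min(\pi,\nu C)$, then $OPT\le\Lambda$.*

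*Proof.* Constraints (i), (ii), and (iv) are immediate. Constraint (v) follows from (iv) and $d_j+\pi\le\tau(y_j)+2\pi\le\tau(y_{j+S})$.

For the last statement, take $N=\lceil\varphi(D(T))/\Lambda\rceil$, $\Lambda_j=\Lambda$, and $\varphi(y_j)=\varphi(D(T))-(N-j)\Lambda$ for $j\ge1$. Then $\tau(y_{j+S})-\tau(y_j)\ge S\Lambda-\nu D(T)=2\pi$. ∎

### 2.4. Information model

The parameters $S,C,\nu,\pi,T$ are known to the dispatcher. A *rule* assigns to each demand a schedule, together with a *closing time* $c_j\in[\tau(y_j),d_j-\nu x_j]$ at which trip $j$ is fixed. The rule is *online* if, whenever two demands agree on $[0,t]$, the trips closed by time $t$ are the same for both. All rules are deterministic.

An online rule is *$\rho$-competitive* if its value is at most $\rho\cdot OPT$ on every demand. A forecast with $k$ possible messages amounts to choosing one of $k$ online rules before the period starts. We therefore define $\rho_k$ as the infimum of the numbers $\rho$ for which there are $k$ online rules such that, on every demand, at least one of them has value at most $\rho\cdot OPT$. In particular, $\rho_1$ is the best competitive ratio without any forecast.

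## 3. Main results

The results are grouped by the information available to the dispatcher. The two propositions and the corollary are proved here, and the four theorems in Sections 4 to 6.

### 3.1. When the optimal value is known

**Theorem 1.** *Let $h>0$. There is an online rule whose value is at most $2h+2\min(\nu C,h)$ on every demand with $OPT\le h$. This holds for every $T\ge0$.*

One number thus replaces the whole demand curve at the cost of a factor at most $4$. The factor tends to $2$ when the time needed to fill a shuttle is small compared with $OPT$. The constant $2$ is best possible for every fleet size.

**Proposition 1.** *Let $\nu=0$ and $h=\pi/S$. For every online rule and every $\varepsilon>0$, there is a demand with $OPT=h$ on which the rule has value at least $2h-\varepsilon$.*

*Proof.* Let $D_0(t)=Ct/(2T)$. Departures at intervals $h$, together with Claim 1(b), show that $OPT(D_0)=h$. We may thus assume that the rule has value less than $2h$ on $D_0$. It then has a departure at some time $t_0<2h$. Decreasing $\varepsilon$ if necessary, assume that $t_1=t_0+\varepsilon<2h$.

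Add to $D_0$ a burst of size $3C/2$ at time $t_1$, and bursts of size $C$ at the times $t_1+ih$ for $1\le i\le S-2$. The departure at $t_0$ still takes place. The bursts contain more than $(S-1)C$ users, so some of them leave at time $t_0+\pi$ or later. They wait at least $2h-\varepsilon$.

Offline, use one departure at each nonnegative time $t_1+ih$, $i\in\mathbb Z$, until all users are gone. Users are left behind only at the burst times. There are at most $C$ of them, so they belong to the latest burst and take the next shuttle. The optimal value is therefore still $h$. ∎

### 3.2. When a coarse forecast is available

**Theorem 2.** *For every $k\ge1$,*
$$\frac1{32}\min\big(S^{1/(k+1)},\ \kappa^{1/k}\big)\ \le\ \rho_k\ \le\ 23\,S^{1/(k+1)}.$$

The two bounds have the same order when $\kappa\ge S$, and in particular when $\nu=0$. In that case, $\log_2\log_2S+O(1)$ bits of forecast are necessary and sufficient for a bounded ratio.

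### 3.3. When nothing is known

The first result determines $\rho_1$ up to an additive constant when $\kappa$ is bounded. The experiments of [6] use $\kappa=1.7$.

**Theorem 3.** *We have*
$$\ln S-\ln\ln S-11\ \le\ \rho_1\ \le\ \ln S-\ln\ln S+6+160\max(1,\kappa).$$

The second result does the same for instantaneous loading.

**Theorem 4.** *If $\nu=0$ and $S\ge8$, then*
$$\sqrt{S/2}-2\ \le\ \rho_1\ \le\ \sqrt{S/2}+3 .$$

In between, we obtain the order of magnitude.

**Corollary 1.** *With absolute implied constants, $\rho_1=\Theta\big(\ln S+\min(\sqrt S,\kappa)\big)$.*

*Proof.* For the upper bound, use Theorem 2 if $\kappa\ge\sqrt S$, and Theorem 3 otherwise. For the lower bound, Theorem 2 gives $32\rho_1\ge\min(\sqrt S,\kappa)$. Since $\rho_1\ge1$, Theorem 3 gives $12\rho_1\ge\ln S-\ln\ln S\ge\frac12\ln S$. ∎

We do not determine the leading constant for all intermediate values of $\kappa$, nor whether the second term in Theorem 1 is needed. The two restrictions made in Section 2 on the demand and on the objective cannot be removed.

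**Proposition 2.** *No online rule has a finite competitive ratio if demands are only required to be nondecreasing. The same holds for strictly increasing demands if the objective is the average waiting time.*

*Proof.* Suppose that a rule is $\rho$-competitive, and fix $0<\varepsilon<\pi/S$. For $0\le i\le S$, let $D_i$ consist of bursts of size $\mu$ at the times $0,\varepsilon,\dots,i\varepsilon$. For the second statement, add $\mu^2t$ to each $D_i(t)$. We let $\mu$ tend to $0$, so that each burst contains at least a fraction $1/(S+2)$ of the users.

For $i<S$, the optimal value of $D_i$ tends to $0$: use one trip per burst, and a final trip for the remaining $O(\mu^2)$ users, if any. For small $\mu$, the rule must therefore have a departure in $[i\varepsilon,(i+1)\varepsilon)$ on $D_i$.

All these $S$ departures also occur on $D_S$, whose last burst consequently waits at least $\pi-S\varepsilon$. Putting all bursts on one trip shows that the optimal value of $D_S$ is at most $S\varepsilon+o(1)$. Hence $\rho S\varepsilon\ge(\pi-S\varepsilon)/(S+2)$, which is false for small $\varepsilon$. ∎

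## 4. When the optimal value is known

Nothing in this section uses the assumption $T\ge\pi$.

### The algorithm

Put
$$L=\min(C,h/\nu),\qquad \ell=\nu L=\min(\nu C,h),\qquad P=\pi+\ell,$$
with $L=C$ if $\nu=0$. Let $0<\theta_1\le\theta_2\le\cdots$ be timeouts. The *timeout rule* closes trip $j$ as soon as its shuttle is present and either $L$ users are waiting or the first of them has waited $\theta_j$. The shuttle then stays for exactly $\ell$ time units. Formally, let $a_j=0$ for $j\le S$ and $a_j=c_{j-S}+P$ for $j>S$, and let
$$
b_j=\min\big(\tau(y_{j-1}+L),\ \tau(y_{j-1})+\theta_j\big),\qquad c_j=\max(a_j,b_j),
$$
$$
y_j=\min\big(y_{j-1}+L,\ D(c_j)\big),\qquad d_j=c_j+\ell .
$$
The rule stops when $y_j=D(T)$. For Theorem 1, we take $\theta_j=2h+\ell$ for all $j$. Variable timeouts are used in Section 6.2.

The sequence $(b_j)$ is nondecreasing, and so is $(c_j)$, by induction. Constraints (i), (ii), (iv), and (v) follow. Every trip is nonempty, and Lemma 2 below shows that the rule stops.

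### Proof of Theorem 1

Fix a *reference schedule* of value at most $h$. Its nonempty trips are the *reference trips*, and the right ends of the intervals of users they carry are the *breakpoints*. By (i) and (1), a reference trip has load at most $L$, and its users arrive within a time $h$.

For $y\le y'<D(T)$, let $\mathcal F(y,y')$ consist of the reference trips ending at a breakpoint of $(y,y']$, together with the one ending at the first breakpoint beyond $y'$. Their total load exceeds $y'-y$. By (1), their loading intervals lie in $[\tau(y),\tau(y')+h]$.

**Lemma 1.** *Consider $n$ reference trips of total load $M$ whose loading intervals lie in an interval of length $W$. Let $r\ge0$ be an integer.*

*(a) If $M>rSL$, then $W\ge rP$.*

*(b) If $\pi\ge\ell$, $n>rS$, and $M\ge(2rS-n)L$, then $W\ge rP-\ell$.*

*Proof.* If shuttle $s$ performs $n_s$ of these trips, with total load $M_s$, then $M_s\le n_sL$, and (v) gives $W\ge(n_s-1)\pi+\nu M_s$. In case (a), some shuttle has $M_s>rL$, hence $n_s\ge r+1$, and the result follows.

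In case (b), every shuttle with $n_s\le r$ has $M_s\le(2r-n_s)L$. Some shuttles have $n_s>r$. Since $\sum_s(2r-n_s)L\le M$, one of these has $M_s\ge(2r-n_s)L$. For this shuttle,
$$W\ge(n_s-1)\pi+(2r-n_s)\ell=rP-\ell+(n_s-r-1)(\pi-\ell)\ge rP-\ell .\qquad∎$$

A trip $j$ of the rule is *full* if $x_j=L$, and *partial* otherwise. It is *delayed* if $c_j>b_j$, in which case $j>S$ and $c_j=c_{j-S}+P$. It *contains* the breakpoints lying in $(y_{j-1},y_j]$.

**Lemma 2.** *Let $j$ be a trip of the rule with $y_j<D(T)$.*

*(a) If it is full, it contains a breakpoint.*

*(b) If it is partial, then $c_j=\tau(y_j)\ge\tau(y_{j-1})+\theta_j$, and it contains at least $\lfloor\theta_j/h\rfloor$ breakpoints.*

*(c) If it is not delayed, then $c_j=\tau(y_j)$.*

*Proof.* Statement (a) holds because reference trips have load at most $L$.

For a partial trip, $y_j=D(c_j)<y_{j-1}+L$. Hence $\tau(y_{j-1}+L)>c_j\ge b_j$, and $b_j=\tau(y_{j-1})+\theta_j$. Since $y_j<D(T)$, we have $c_j<T$ and $\tau(y_j)=c_j$. The $i$th breakpoint $\beta_i$ beyond $y_{j-1}$ satisfies $\tau(\beta_i)\le\tau(y_{j-1})+ih$. As long as $ih\le\theta_j$, this gives $\beta_i\le D(c_j)=y_j<D(T)$, so that $\beta_{i+1}$ exists. This proves (b).

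It remains to check (c) for a full trip. In that case $c_j=b_j\le\tau(y_j)\le c_j$. ∎

**Lemma 3.** *Every delayed trip $J$ satisfies $c_J\le\tau(y_{J-1})+h+P$.*

*Proof.* Let $i<J$ be the largest index with $c_i=\tau(y_i)$. It exists because trip $1$ is not delayed. By Lemma 2, the trips strictly between $i$ and $J$ are full and delayed. With $r=\lfloor(J-1-i)/S\rfloor$, we get
$$c_J=c_{J-(r+1)S}+(r+1)P\le\tau(y_i)+(r+1)P .$$
The trips of $\mathcal F(y_i,y_{J-1})$ have total load greater than $rSL$. Lemma 1(a) gives $\tau(y_{J-1})+h-\tau(y_i)\ge rP$, and the result follows. ∎

Now take $\theta_j=2h+\ell$. Since $d_J=c_J+\ell$, it suffices to prove that every trip $J$ satisfies
$$c_J\le\tau(y_{J-1})+2h+\ell. \tag{2}$$
This is clear if $J$ is not delayed, and it follows from Lemma 3 if $\pi\le h$. Assume therefore that $J$ is delayed and $\pi>h\ge\ell$.

Let $j=J-rS$ be the latest earlier trip of the same shuttle that is not delayed. Then $c_J=\tau(y_j)+rP$. Let $g$ be the number of partial trips among the $rS-1$ trips strictly between $j$ and $J$. By Lemma 2, the interval $(y_j,y_{J-1}]$ contains at least $rS-1+g$ breakpoints, so $\mathcal F(y_j,y_{J-1})$ has at least $rS+g$ trips.

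Trip $j$ also contains a breakpoint. Let $\beta$ be its last one. The next breakpoint lies beyond $y_j$, so $\tau(\beta)\ge\tau(y_j)-h$. Add the reference trip ending at $\beta$ to $\mathcal F(y_j,y_{J-1})$. We obtain $n\ge rS+g+1$ trips whose loading intervals lie in $[\tau(y_j)-h,\ \tau(y_{J-1})+h]$. Their total load is at least
$$(rS-1-g)L\ge(2rS-n)L .$$
Lemma 1(b) gives $\tau(y_{J-1})-\tau(y_j)+2h\ge rP-\ell$, which is (2). ∎

## 5. When a coarse forecast is available

### The algorithm

We first describe how to start afresh during the period. Suppose that the trips fixed so far carry the users up to some $y<D(T)$, and all leave by time $\tau(y)+\Delta-\pi$. The *residual demand* is
$$D'(t)=D(\tau(y)+t)-y,\qquad 0\le t\le T-\tau(y).$$
Deleting the first $y$ users from an optimal schedule shows that $OPT(D')\le OPT(D)$.

To *restart at $y$ with lag $\Delta$* is to run an online rule on $D'$ and to execute its schedule shifted by $\tau(y)+\Delta$. All shuttles are back by that time, so the constraints hold. Each remaining user waits $\Delta$ longer than in the schedule for $D'$. The resulting rule is online if the restart is decided by time $\tau(y)+\Delta$.

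An *attempt with guess $h$* runs the rule of Theorem 1 until the first trip $J$ that would violate (2). If there is such a trip, it is cancelled, and we restart at $y_{J-1}$ with lag $4h+\pi$. This is allowed because all earlier trips have wait at most $4h$. An attempt is abandoned only if $OPT>h$.

The *fallback rule* makes successive attempts with guesses $\pi,2\pi,4\pi,\dots$

Finally, let $\sigma=S^{1/(k+1)}$. For $1\le i\le k$, rule number $i$ makes one attempt with guess $\sigma^i\pi/S$. If this attempt is abandoned, it continues with the fallback rule.

### Proof of Theorem 2

**Lemma 4.** *For every $T\ge0$, the fallback rule has value at most $18\max(\pi,OPT)$.*

*Proof.* The last guess $2^m\pi$ is at most $2\max(\pi,OPT)$. The lags add up to at most $\sum_{i<m}5\cdot2^i\pi\le5\cdot2^m\pi$. The wait within an attempt is at most $4\cdot2^m\pi$. ∎

*Upper bound.* Suppose that $OPT\le\sigma^i\pi/S$ for some $i\in\{1,\dots,k\}$, and take the smallest such $i$. By minimality, or by Claim 1(b) if $i=1$, we have $OPT\ge\sigma^{i-1}\pi/S$. Rule $i$ thus has value at most $4\sigma\cdot OPT$.

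If there is no such $i$, then $\pi<\sigma\cdot OPT$. Each of the $k$ rules then has value at most $5\pi+18\max(\pi,OPT)\le23\sigma\cdot OPT$.

*Lower bound.* Suppose that $k$ rules achieve a ratio $\rho\ge1$ with $32\rho<\min(S^{1/(k+1)},\kappa^{1/k})$. In particular, $\nu C<\pi$. Define $h_0=3\pi/S$ and $h_i=16\rho h_{i-1}+\nu C$. Then
$$\rho h_k\le\frac3{16}\cdot\frac{(16\rho)^{k+1}}{S}\,\pi+\frac18\cdot\frac{(16\rho)^k}{\kappa}\,\pi<\frac\pi4 . \tag{3}$$
Let $n_0=S$ and $n_i=\lfloor\pi/(4\rho h_{i-1})\rfloor$ for $1\le i\le k$. We have $n_0\ge n_1\ge\dots\ge n_k\ge1$, and $2\pi/n_i\le16\rho h_{i-1}$ for $i\ge1$.

Choose $\eta>0$ with $\eta T\le C$ and $\nu\eta T\le\pi/S$. For $0\le i\le k$, let $D_i$ consist of the steady flow $\eta t$ and a burst of size $(S-n_i)C$ at time $T$.

We have $OPT(D_i)\le h_i$. Indeed, carry the steady flow with trips closed at the positive times among $T,\ T-2\pi/n_i,\ T-4\pi/n_i,\dots$, and the burst with $S-n_i$ further trips closed at $T$. Let every trip leave $\nu C$ after its closing time, or $\pi/S$ after it if $i=0$. Trips $j$ and $j+S$ are closed at least $2\pi$ apart, so this is a schedule, and its value is at most $h_i$.

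One of the $k$ rules achieves the ratio $\rho$ on two demands $D_i$ and $D_{i'}$ with $i<i'$. Its value on $D_i$ is at most $\rho h_i$, and $(n_{i+1}+1)\rho h_i<\pi/2$. By Claim 1(a), it has more than $n_{i+1}\ge n_{i'}$ departures in $(T-\pi/2,T)$.

These departures also occur on $D_{i'}$. Fewer than $S-n_{i'}$ departures can then occur in $[T,T+\pi/2]$, which is not enough for the burst. Hence $\rho h_{i'}\ge\pi/2$, contradicting (3). ∎

## 6. When nothing is known

### 6.1. When loading takes time

#### 6.1.1. The algorithm

Assume $\nu>0$, and put
$$\lambda=\min(\pi,\nu C),\qquad \rho=\ln S-\ln\ln S+6+160\pi/\lambda .$$
Note that $\pi/\lambda=\max(1,\kappa)$.

As in the algorithm of [6] for shuttles that do not return, we cut the users into batches according to the increments of $\varphi$. Here the permitted increment grows with the heaviest traffic seen so far. Define
$$m(y)=\max\Big(\pi,\ \max\big\{\varphi(y'')-\varphi(y') : 0\le y'\le y''\le y,\ \tau(y'')-\tau(y')\le\pi/2\big\}\Big)$$
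and
$$\Lambda(y)=\min\big(\lambda,\ \rho\,m(y)/S\big).$$
For $y\le z$, we have $0\le m(z)-m(y)\le\varphi(z)-\varphi(y)$. Thus $m$ and $\Lambda$ are continuous and nondecreasing. Their values at $y$ are known at time $\tau(y)$.

Let $y_j$ be the smallest $y>y_{j-1}$ such that
$$\varphi(y)-\varphi(y_{j-1})=\Lambda(y), \tag{4}$$
or $y_j=D(T)$ if there is none. Trip $j$ is closed at $c_j=\tau(y_j)$ and leaves at $d_j=\tau(y_{j-1})+\Lambda(y_j)$.

There is one exception. At the first index $J>S$ with $\tau(y_J)-\tau(y_{J-S})<2\pi$, if any, trip $J$ is cancelled. We then restart at $y_{J-1}$ with lag $2\pi$, using the fallback rule. The restart is allowed because $\Lambda\le\pi$, and the trips before it are feasible by Claim 2.

#### 6.1.2. Proof of Theorem 3

The upper bound is void for $\nu=0$. For $\nu>0$, it is the following lemma.

**Lemma 5.** *The rule of Section 6.1.1 is $\rho$-competitive.*

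*Proof.* By Lemma 4, the value is always at most $20\max(\pi,OPT)$. This settles the case $OPT\ge\pi/2$. Assume $OPT<\pi/2$. Claim 1(b) and (d) give $m\le S\cdot OPT$, so the trips before the restart have wait at most $\rho\cdot OPT$. It remains to show that a restart implies $\rho\cdot OPT\ge20\pi$.

Suppose that trip $J$ is cancelled. The $S-1$ trips $J-S+1,\dots,J-1$ satisfy (4), and their users arrive within a time less than $2\pi$. Every interval of these users can therefore be cut into four pieces, on each of which $\tau$ increases by at most $\pi/2$.

Say that the first $p$ of these trips have $\Lambda(y_j)<\lambda$, and that the other $q=S-1-p$ have $\Lambda(y_j)=\lambda$. Claim 1(d) gives
$$q\lambda\le4S\cdot OPT. \tag{5}$$
If $p=0$, then $q\ge S/2$, so $OPT\ge\lambda/8$ and $\rho\cdot OPT\ge20\pi$.

Assume $p\ge1$. Each of the first $p$ trips satisfies
$$\frac\rho S=\frac{\varphi(y_j)-\varphi(y_{j-1})}{m(y_j)}\le\int_{y_{j-1}}^{y_j}\frac{d\varphi}{m}.$$
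Cut the users of these $p$ trips into four pieces as above. On a piece $[y',y'']$, the definition of $m$ gives $m(y)\ge\max(m(y'),\varphi(y)-\varphi(y'))$. In particular, $\varphi(y'')-\varphi(y')\le m(y'')$. Hence
$$\int_{y'}^{y''}\frac{d\varphi}m\le\int_0^{m(y'')}\frac{du}{\max(m(y'),u)}=1+\ln\frac{m(y'')}{m(y')}.$$
On these users, $\pi\le m<S\pi/\rho$. This shows that $\rho<S$ and, summing over the four pieces, that $p\rho/S\le4+\ln(S/\rho)$. Together with (5), we get
$$\rho=(p+q+1)\frac\rho S\le5+\ln\frac S\rho+\frac{4\rho\cdot OPT}{\lambda}.$$
Since $\rho\ge\frac12\ln S$, we have $5+\ln(S/\rho)\le\ln S-\ln\ln S+6=\rho-160\pi/\lambda$. Therefore $\rho\cdot OPT\ge40\pi$. ∎

The lower bound comes from a rush whose arrival rate grows linearly and which may end at any moment.

**Lemma 6.** *If $\nu>0$ and some online rule is $\rho$-competitive, for an arbitrary $\rho$, then*
$$\rho\ge\ln\frac{S}{\max(4\rho,\kappa)}-7 .$$

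*Proof.* Choose the time unit so that $\pi=1$, and let $\Gamma=\sqrt{S/\max(4\rho,\kappa)}$. We may assume $\Gamma>2$. Put $G(t)=2+2(\Gamma-2)t$, so that $G(1/2)=\Gamma$.

For $t\in[0,1/2]$, define a demand $D_t$ as follows. For $u\le t$, let $\nu D_t(u)=G(u)^2-4$. On $[t,T]$, let $D_t$ be affine, with $\nu D_t(T)=G(t)^2-2$. Since $\Gamma^2/S\le\min(1,\nu C)$, Claim 2 gives $OPT(D_t)\le G(t)^2/S$.

Run the rule on $D_{1/2}$, and let $1,\dots,n$ be the trips leaving by time $1/2$. We have $n\le S$. Put $G_j=G(\tau(y_j))$ for $0\le j\le n$, so that $G_0=2$ and $\nu x_j=G_j^2-G_{j-1}^2$.

Consider a nonempty trip $j\le n$, and let $E=G(d_j)\le\Gamma$. This trip also occurs on $D_{d_j}$. Hence
$$G_j^2-G_{j-1}^2\le d_j-\tau(y_{j-1})\le\frac{\rho E^2}{S}\le\frac{E^2}{4\Gamma^2}. \tag{6}$$
The slope of $G$ is less than $2\Gamma$, so $E-G_{j-1}\le E^2/(2\Gamma)\le E/2$. It follows that
$$\frac1{G_{j-1}}-\frac1E\le\frac{E}{2\Gamma G_{j-1}}\le\frac1\Gamma .$$
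Thus $1/E\ge1/u-1/\Gamma\ge0$ for all $u\in[G_{j-1},G_j]$, and (6) yields
$$\frac\rho S\ge\int_{G_{j-1}}^{G_j}\frac{2u}{E^2}\,du\ge\int_{G_{j-1}}^{G_j}\Big(\frac2u-\frac4\Gamma\Big)du .$$
The resulting inequality is trivial for an empty trip. Summing over $j\le n$ gives $\rho\ge2\ln(G_n/2)-4$.

The next nonempty trip leaves after time $1/2$, and its wait is at most $\rho\Gamma^2/S\le1/4$. Hence $\tau(y_n)\ge1/4$ and $G_n\ge\Gamma/2$. We conclude that $\rho\ge\ln\Gamma^2-\ln16-4\ge\ln\Gamma^2-7$. ∎

To finish the proof of Theorem 3, consider any $\rho$-competitive rule. If $\rho\ge\ln S-7$, there is nothing to prove, since $\ln\ln S>-1$. This covers the case $\kappa>\sqrt S$, in which Theorem 2 gives $\rho\ge\sqrt S/32\ge\ln S-7$.

In the remaining case, $\rho<\ln S$ and $\kappa\le\sqrt S$. Theorem 2 gives $\kappa\le32\rho$, and Lemma 6 gives
$$\rho\ge\ln\frac S{32\rho}-7\ge\ln S-\ln\ln S-11.\qquad∎$$

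### 6.2. When loading is instantaneous

#### 6.2.1. The algorithm

Assume $\nu=0$ and $S\ge8$. Put
$$R=\sqrt{S/2}\ge2,\qquad\theta=\frac{\pi}{2R}=\frac{R\pi}{S}\le\frac\pi4 .$$
We run the timeout rule of Section 4, for which now $L=C$, $\ell=0$, and $P=\pi$, whatever the value of $h$. The timeout is $\theta$ up to the first trip $j$ with $a_j>\tau(y_{j-1})+\theta$. For that trip and all later ones, it is $\pi/4$. The condition can be tested as soon as trip $j-1$ is closed, so the rule is online.

#### 6.2.2. Proof of Theorem 4

*Upper bound.* Let $h=OPT$, and take an optimal schedule as the reference schedule of Section 4. Let $1,\dots,p$ be the trips with timeout $\theta$. Their wait is at most $\theta$, and $\theta\le Rh$ by Claim 1(b).

Suppose that there are further trips. The rule with constant timeout $\theta$ would then violate (2) with $\theta/2$ in place of $h$. Hence $h>\theta/2$. A later trip that is not delayed has wait at most $\pi/4=R\theta/2<Rh$.

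Consider now a delayed trip $J>p$, with wait $w=c_J-\tau(y_{J-1})$. Lemma 3 gives $w\le h+\pi$. If $h\ge\pi/4$, then $w\le5h\le(R+3)h$. We may thus assume $h<\pi/4$.

Call a trip before $J$ *wasted* if it contains no breakpoint. By Lemma 2, a wasted trip is partial and has index at most $p$, and it can exist only if $\theta<h$.

Let $j=J-rS$ be the latest earlier trip of the same shuttle with $c_j\le\tau(y_j)+h$. By Lemma 2(c), it exists, and the trips $j+S,j+2S,\dots,J$ are all delayed. Hence $c_J=c_j+r\pi$. Put
$$\delta=\tau(y_j)+r\pi-\tau(y_{J-1})-h .$$
Then $\delta+h\le w\le\delta+2h$, and in particular $\delta\le\pi$. It suffices to prove $\delta\le(R+1)h$, so we assume $\delta>0$. Let $z$ be the number of wasted trips strictly between $j$ and $J$. We distinguish two cases.

Suppose first that $z\le R-1$. The set $\mathcal F(y_j,y_{J-1})$ has at least $rS-z$ trips. They leave in $[\tau(y_j),\tau(y_{J-1})+h]$, an interval of length $r\pi-\delta$. Cut it into $r-1$ half-open intervals of length $\pi$ and one closed interval of length $\pi-\delta$. Claim 1(c) gives
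$$rS-z\le rS-\delta/h+2 .$$
Hence $\delta\le(z+2)h\le(R+1)h$.

Suppose now that $z>R-1$. There are wasted trips, so $\theta<h$, and every trip $i\le p$ satisfies $c_i\le\tau(y_i)+h$. The choice of $j$ then implies $j+S>p$.

Let $i$ be the last wasted trip, so that $j<i<j+S$. Lemma 2(b) gives $\tau(y_i)\ge\tau(y_j)+z\theta$. The set $\mathcal F(y_i,y_{J-1})$ has at least $J-i>(r-1)S$ trips, so one shuttle performs $r$ of them. Thus $\tau(y_{J-1})+h\ge\tau(y_i)+(r-1)\pi$. Combining these inequalities,
$$\delta\le\pi-z\theta=(2R-z)\theta<(R+1)h .$$

*Lower bound.* Consider a $\rho$-competitive rule. We show that every positive integer $q$ with $q(\rho+2)<S$ satisfies $q\le2\rho+2$.

Put $\gamma=\pi/q$ and $\eta=C/(T+q)$. Let $D_0$ consist of the steady flow $\eta t$ and bursts of size $C+\eta$ at the times $T-i\gamma$, for $1\le i\le q$. Let $D_1$ be $D_0$ with an additional burst of size $(S-q)C$ at time $T$.

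Regular departures at intervals $\pi/(S-2q)$, with two extra departures at each burst, show that $OPT(D_0)\le\pi/(S-2q)$. The value of the rule on $D_0$ is therefore at most $\rho\pi/(S-2q)<\gamma$. Each burst needs two trips, so for every $i\le q$ the rule has at least $2i$ departures in $[T-i\gamma,T)$.

These departures also occur on $D_1$. Take $i=\lfloor q/2\rfloor+1\le q$. Since $2i>q$, fewer than $S-q$ departures occur in $[T,\ T-i\gamma+\pi)$. The value of the rule on $D_1$ is thus at least $\pi-i\gamma\ge(q/2-1)\gamma$.

On the other hand, $OPT(D_1)\le\gamma$. To see this, use one departure at each nonnegative time $T-i\gamma$, $i\ge0$, and $S-q$ more at time $T$. The steady flow and the excesses $\eta$ add up to $C$. So a departure before $T$ leaves users behind only at a burst, and leaves at most $C$ of them. They belong to that burst and take the next shuttle. The departures at $T$ empty the terminal.

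Hence $\rho\ge q/2-1$, as announced. The integer $q=\lfloor2\rho+3\rfloor$ exceeds $2\rho+2$, so it satisfies
$$S\le q(\rho+2)\le2(\rho+2)^2 .$$
This gives $\rho\ge\sqrt{S/2}-2$. ∎
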